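# Transportability under Arbitrary Knowledge of Population Differences: A Complete Criterion and Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bareinboim and Pearl characterized the causal effects that can be transported from one population to another. Later work extended their theorem to many populations with arbitrary experiments. These criteria take as input one list of the mechanisms that may differ from the target, and they answer yes or no. This article removes both restrictions. We allow any assumption about the distributions of the independent selection variables that make populations differ. We prove that an effect is transportable if and only if, for each of its confounded components, every two admissible choices of those distributions satisfy a common linear relation. The amount by which this condition fails determines the unavoidable error, up to a factor of twice the number of components. When each difference is bounded in total variation, we find the minimax error exactly, in closed form, for every causal diagram. We also obtain a complete graphical criterion for uncertain selection diagrams, the exact order of the error when sources share mechanisms with one another, and a polynomial-time algorithm for finite lists of hypotheses.

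# 1 Introduction

An experiment can inform decisions about another population only through assumptions on how the two are related. Such assumptions come in many forms. An investigator may believe that a mechanism differs only slightly, that most trials in a collection resemble the target, or that two hospitals follow the same protocol. A census may report the prevalence of a factor that no trial recorded.

The formal theory of transportability [1, 2] handles one form. A *selection diagram* declares each mechanism either identical in source and target or free to differ arbitrarily. Bareinboim and Pearl [1] gave a necessary and sufficient condition, and an algorithm, for one source in which all experiments are available. Completeness was then extended to several sources with limited experiments [3]. Lee, Correa and Bareinboim [4] extended it to conditional effects and arbitrary collections of experiments. To apply these theorems, the investigator must first weaken her knowledge to a single selection diagram. If the answer is then negative, the theorems do not say whether the effect is nearly determined or wholly unknown.

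We take literally the reading of selection variables in [1], as unobserved factors whose distributions vary between populations. The investigator's knowledge is then an arbitrary set of possible distributions for these factors. For every such set we characterize transportability and bound the unavoidable error from both sides. The criteria of [1, 3, 4] are the case in which the set is described by one selection diagram and the error is required to be zero.

Section 2 presents four examples that selection diagrams cannot resolve, and Section 3 defines the problem. Section 4 states the criterion and the error bounds, and Section 5 gives the algorithm. Section 6 discusses related work, and Section 7 concludes. The longer proofs are in the appendices.

# 2 Motivation

Consider a treatment $X$, a biomarker $B$ and an outcome $Y$, with diagram

$$X\to B\to Y,\qquad X\leftrightarrow B,\qquad B\leftrightarrow Y,\qquad S_B\to B,\qquad S_Y\to Y .$$

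The populations differ only in the distributions of the unobserved factors $S_B$ and $S_Y$. The target $\Pi^0$ is observed passively, and $X$ is randomized in each source $\Pi^i$. Write $p^i=P^i(y\mid do(x))$.

**Example 1.** *There is one source. The distributions of $S_B$ and $S_Y$ there are within $\varepsilon_B$ and $\varepsilon_Y$ of those in the target, in total variation. How accurately can $p^0$ be computed?*

Reporting $p^1$ incurs an error of at most $1-(1-\varepsilon_B)(1-\varepsilon_Y)$. We will see that no use of the target's data improves this guarantee. Without the arc $B\leftrightarrow Y$, the best guarantee is exactly $\varepsilon_B$.

**Example 2.** *There are three sources. At most one differs from the target, but we do not know which.*

Here $p^0$ is the median of $p^1,p^2,p^3$. Two sources would not suffice.

**Example 3.** *The factor $S_B$ has the same distribution everywhere. The factor $S_Y$ is binary, with prevalence $0.2$ and $0.4$ in two sources and $0.5$ in the target.*

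The effect is affine in the prevalence, so $p^0=\frac32p^2-\frac12p^1$.

**Example 4.** *One source differs from the target only in $S_B$, a second only in $S_Y$, and a third has both of these same differences. Each difference has size at most $\varepsilon$.*

Any one source may be off by order $\varepsilon$, but $p^1+p^2-p^3$ is off by at most $2\varepsilon^2$. We will see that the order $\varepsilon^2$ is optimal.

In each example, a selection diagram that covers all the possibilities must mark $B$ or $Y$ as different in every source. It therefore declares the effect non-transportable. Our contributions explain all four examples:

- We prove a necessary and sufficient condition for transportability under arbitrary knowledge of the selection variables, with two-sided error bounds (Theorem 1). The condition extends to conditional effects (Theorem 2).
- We compute the exact minimax error for bounded differences (Theorem 3), and its exact order when sources share mechanisms (Theorem 4).
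- We give a complete polynomial-time algorithm for listed hypotheses (Theorem 5). We also show that a natural succinct version of the problem is coNP-complete (Theorem 6).

# 3 Preliminaries

Let $G$ be an acyclic causal diagram on a finite set $V$, with directed edges and bidirected arcs. We write $G[H]$ for the subgraph induced by $H$. Its *c-components* are the connected components formed by its bidirected arcs. The target is $\Pi^0$ and the sources are $\Pi^1,\dots,\Pi^m$. Each vertex $v$ has its own unobserved selection variable $S_v$.

**Definition 1** (Selection law). *A selection law is an array $\mu=(\mu^i_v)_{0\le i\le m,\,v\in V}$ of finitely supported distributions on $\mathbb N$. For $H\subseteq V$, put $\mu^i_H=\bigotimes_{v\in H}\mu^i_v$. A knowledge set $\mathcal K$ is any nonempty set of selection laws.*

**Definition 2** (Model). *A structure $M$ consists of:*

1. *a finite domain for each $v\in V$;*
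2. *independent exogenous variables, each available to one vertex or to a set of vertices pairwise joined by bidirected arcs;*
3. *for each $v$, a function $f_v(pa_v,u_v,s_v)$, which may ignore some of its arguments.*

*A model is a pair $(M,\mu)$. Population $\Pi^i$ is the structural causal model obtained from $M$ by drawing the variables $S_v\sim\mu^i_v$ independently of each other and of the exogenous variables. Its distributions are denoted $P^i$. The model is positive if $P^i(V)$ is strictly positive for every $i$.*

Each population, including the target, has a possibly empty family $\mathcal Z_i$ of subsets of $V$ on which experiments were performed. The set $Z=\emptyset$ stands for passive observation. The *data* of a model are its domains together with the distributions $P^i_z(V\setminus Z)$, for all $i$, all $Z\in\mathcal Z_i$ and all values $z$. Here $P_z$ abbreviates $P(\cdot\mid do(z))$.

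Fix disjoint sets $X,Y\subseteq V$ with $Y\ne\emptyset$. We measure the distance between two candidates for $P^0_x(Y)$ by total variation, $\max_x\max_E|p_x(E)-p'_x(E)|$.

**Definition 3** (Transportability and its error). *Consider all positive models whose law lies in $\mathcal K$.*

1. *The ambiguity $\operatorname{amb}(\mathcal K)$ is the supremum of the distance between the target effects of two models with the same data.*
2. *The effect is transportable under $\mathcal K$ if $\operatorname{amb}(\mathcal K)=0$.*
3. *An estimator maps the data to a probability distribution on $Y$ for each $x$. The minimax error $\operatorname{err}(\mathcal K)$ is the infimum, over estimators, of the supremum, over models, of the distance to the target effect.*

As in [1, 4], the domains are not fixed in advance. We have

$$\tfrac12\operatorname{amb}(\mathcal K)\le \operatorname{err}(\mathcal K)\le\operatorname{amb}(\mathcal K). \tag{1}$$

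The first inequality is the triangle inequality. For the second, report the effect of any model that fits the data.

Qualitative knowledge is expressed as follows.

**Definition 4** (Sharing pattern). *A sharing pattern is an array $a=(a^i_v)$ of labels in $\mathbb N$. The set $\mathcal K(a)$ consists of the laws with $\mu^i_v=\mu^j_v$ whenever $a^i_v=a^j_v$. The canonical law $\mu^{[a]}\in\mathcal K(a)$ sets $S_v=a^i_v$ in $\Pi^i$ with probability one.*

Every model with law in $\mathcal K(a)$ has the same data and effects as a model with law $\mu^{[a]}$. Indeed, give $v$ one private draw of the old selection variable for each label, and let the label choose which draw is used. Thus $\mathcal K(a)$ can be replaced by the single law $\mu^{[a]}$, also inside a union of knowledge sets.

A *selection diagram* is a tuple $\Delta=(\Delta_i)$, where $\Delta_i\subseteq V$ lists the mechanisms that may differ between $\Pi^i$ and the target, and $\Delta_0=\emptyset$. It is the pattern with $a^i_v=i$ for $v\in\Delta_i$ and $a^i_v=0$ otherwise.

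This agrees with the usual semantics. Each of our models with this pattern is compatible with $\Delta$ in the sense of [1, 4], once $S_v$ is counted as private noise. Conversely, take structural models $M^0,\dots,M^m$ compatible with $\Delta$. Replace each exogenous $U$ by a tuple $(U^0,\dots,U^m)$, where $U^i$ has the distribution of $U$ in $M^i$, and $U^i=U^0$ if that distribution is the target's. When $S_v=j$, let $v$ apply its function in $M^j$ to the $j$th entries. Under $\mu^{[a]}$ this reproduces every $M^i$.

# 4 Characterizing transportable relations and their errors

Let $D$ be the set of ancestors of $Y$ in $G[V\setminus X]$, including $Y$. Let $\mathcal C$ be the set of c-components of $G[D]$. The *c-factor* $Q^i[H]$ is the distribution of $H$ in $\Pi^i$ when all other vertices are set by intervention. The standard decomposition, recalled in Appendix 1, is

$$P^0_x(y)=\sum_{D\setminus Y}\ \prod_{C\in\mathcal C}Q^0[C]. \tag{2}$$

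The next definition contains everything we need about the diagram and the experiments.

**Definition 5** (Informative population). *Let $C\in\mathcal C$ and $Z\cap C=\emptyset$. Start from $F=V\setminus Z$ and repeat two operations until neither changes $F$:*

1. *replace $F$ by the ancestors of $C$ in $G[F]$;*
2. *replace $F$ by the c-component of $G[F]$ containing $C$.*

*Call the result $F(C,Z)$. A set $Z$ exposes $C$ if $Z\cap C=\emptyset$ and $F(C,Z)=C$. The set of informative populations for $C$ is*

$$I_C=\{i\in\{0,\dots,m\}:\text{some } Z\in\mathcal Z_i\text{ exposes }C\}.$$

This is Tian's identification procedure [5]. For $i\in I_C$, it computes $Q^i[C]$ from the data.

**Definition 6** (Transport weights and gap). *For selection laws $\mu,\mu'$, define*

$$\Lambda_C(\mu)=\Big\{\lambda\in\mathbb R^{I_C}:\ \mu^0_C=\sum_{i\in I_C}\lambda_i\mu^i_C\Big\},$$

$$\delta_C(\mu,\mu')=\min_{\lambda\in\mathbb R^{I_C}}\ \frac12\Big(\Big\|\mu^0_C-\sum_{i\in I_C}\lambda_i\mu^i_C\Big\|_1+\Big\|\mu'^{\,0}_C-\sum_{i\in I_C}\lambda_i\mu'^{\,i}_C\Big\|_1\Big).$$

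The weights may be negative. The minimum is a distance to a finite-dimensional subspace, so it is attained. Hence $\delta_C(\mu,\mu')=0$ exactly when $\Lambda_C(\mu)$ meets $\Lambda_C(\mu')$. If $I_C=\emptyset$, then $\delta_C=1$.

Our main result is the following.

**Theorem 1.** *For every diagram, all families of experiments and every knowledge set $\mathcal K$,*

$$\sup_{\mu,\mu'\in\mathcal K}\ \max_{C\in\mathcal C}\delta_C(\mu,\mu')\ \le\ \operatorname{amb}(\mathcal K)\ \le\ \sup_{\mu,\mu'\in\mathcal K}\ \sum_{C\in\mathcal C}\delta_C(\mu,\mu').$$

*In particular, $P^0_x(y)$ is transportable under $\mathcal K$ if and only if every $C\in\mathcal C$ satisfies*

$$\Lambda_C(\mu)\cap\Lambda_C(\mu')\neq\emptyset\qquad\text{for all }\mu,\mu'\in\mathcal K. \tag{3}$$

*Proof.* See Appendix 2. ∎

The two bounds differ by a factor of at most $|\mathcal C|$. They coincide when at most one component violates (3). Condition (3) concerns only pairs of laws. As Example 2 shows, there need not be one vector of weights that is valid for all of $\mathcal K$.

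For qualitative knowledge, (3) becomes a graphical condition.

**Corollary 1** (Uncertain selection diagrams). *Suppose it is known only that some member of a nonempty family $\mathcal D$ of selection diagrams is correct. Then $P^0_x(y)$ is transportable if and only if, for every $C\in\mathcal C$ and all $\Delta,\Delta'\in\mathcal D$, some $i\in I_C$ has $C\cap(\Delta_i\cup\Delta'_i)=\emptyset$.*

*Proof.* Pass to canonical laws. Under the canonical law of $\Delta$, the measure $\mu^i_C$ is the point mass at the zero vector when $C\cap\Delta_i=\emptyset$. The remaining $\mu^i_C$ are point masses at distinct nonzero vectors. So $\Lambda_C$ consists of the vectors that sum to one and are supported on $\{i\in I_C:C\cap\Delta_i=\emptyset\}$. Two such sets of vectors meet exactly when their index sets do. ∎

With one candidate diagram, this is the criterion of [3, 4] written in terms of c-factors. In the setting of [1], the target is passively observed and the source is informative for every $C$, because $V\setminus C$ exposes $C$. Failure then means that some $C$ contains a marked vertex and has $F(C,\emptyset)\ne C$. This is the s-hedge obstruction for the query. (Corollary 4 of [1] also quantifies over subqueries. As Shpitser [6] observed for ordinary hedges, that quantifier should be dropped.)

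**Corollary 2** (Omitted differences). *Suppose that a selection diagram $\Delta$ may omit up to $k$ pairs $(i,v)$, $i\ge1$, at which a difference exists. Then $P^0_x(y)$ is transportable if and only if each $C\in\mathcal C$ either has $0\in I_C$, or has at least $2k+1$ sources $i\in I_C$ with $C\cap\Delta_i=\emptyset$. In the second case, $Q^0[C]$ is the pointwise median of their c-factors.*

*Proof.* Two candidate diagrams can together place marks in $C$ for any $2k$ of these sources, and for no more. Apply Corollary 1. The median is correct because at most $k$ of the sources actually differ from the target on $C$. ∎

We next consider a conditional effect $P^0_x(y\mid w)$, where $W$ is disjoint from $X\cup Y$. It is transportable if any two positive models with laws in $\mathcal K$ and the same data agree on it. Define $D$ and $\mathcal C$ with $Y\cup W$ in place of $Y$. Form a bipartite graph by joining $v\in D\setminus W$ to $C\in\mathcal C$ whenever $v$ belongs to $C$ or has a child in $C$. Call $C$ *relevant* if this graph connects it to a vertex of $Y$.

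**Theorem 2.** *$P^0_x(y\mid w)$ is transportable under $\mathcal K$ if and only if every relevant component satisfies (3).*

*Proof.* See Appendix 2. ∎

We return to unconditional effects. A *graded selection diagram* assigns a number $\varepsilon^i_v\in[0,1]$ to each source and vertex, with $\varepsilon^0_v=0$. Its knowledge set consists of all laws with $\frac12\|\mu^i_v-\mu^0_v\|_1\le\varepsilon^i_v$. For these sets we can remove the slack in both (1) and Theorem 1.

**Theorem 3** (Exact minimax error). *For every graded selection diagram,*

$$\operatorname{err}(\mathcal K)=1-\prod_{C\in\mathcal C}\ \max_{i\in I_C}\ \prod_{v\in C}(1-\varepsilon^i_v),$$

*where an empty maximum is $0$. If all $I_C$ are nonempty, the error is attained by $\sum_{D\setminus Y}\prod_C Q^{i(C)}[C]$, where $i(C)$ attains the maximum for $C$.*

*Proof.* See Appendix 2. ∎

Ordinary selection diagrams have $\varepsilon^i_v\in\{0,1\}$. For them, Theorem 3 strengthens the completeness theorems of [1, 3, 4] to a zero–one law: an effect that is not transportable has minimax error $1$.

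Theorem 3 also shows that combining sources within a component does not help if we know only how each source relates to the target. Example 4 shows that relations among the sources can change this. The next theorem says by how much.

Fix a sharing pattern $a$. Let $\mathcal K(a,\varepsilon)$ consist of the laws in $\mathcal K(a)$ with $\frac12\|\mu^i_v-\mu^0_v\|_1\le\varepsilon$ for all $i,v$. A function on $\mathbb N^C$ has *degree at most $r$* if it is a sum of functions of at most $r$ coordinates each. Let $r_C$ be the least degree of a function $p$ with

$$p(a^0_C)=1,\qquad p(a^i_C)=0\quad(i\in I_C), \tag{4}$$

where $a^i_C=(a^i_v)_{v\in C}$. Put $r_C=\infty$ if there is no such function.

**Theorem 4** (Order of the error). *Let $r=\min_C r_C$. If $r=\infty$, the effect is transportable under $\mathcal K(a)$. Otherwise there are constants $\kappa_1,\kappa_2>0$, independent of $\varepsilon$, such that*

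$$\kappa_1\varepsilon^r\le\operatorname{err}(\mathcal K(a,\varepsilon))\le \kappa_2\varepsilon^r\qquad(0<\varepsilon\le1).$$

*Proof.* See Appendix 2. ∎

In Example 4, the target has labels $(0,0)$ and the sources have $(1,0)$, $(0,1)$ and $(1,1)$. Every function of degree at most one satisfies $p(0,0)=p(1,0)+p(0,1)-p(1,1)$, so $r=2$.

# 5 A complete algorithm for listed hypotheses

Suppose that $\mathcal K$ is a finite list of laws with rational entries, and that the families $\mathcal Z_i$ are listed. Through canonical laws, this includes any list of selection diagrams or sharing patterns. The vectors $\mu^i_C$ in (3) may have exponentially many entries. Their inner products factor over $C$, however, which leads to the procedure **spanID** of Figure 1.

> 1. Compute $D$, $\mathcal C$ and the sets $I_C$.
> 2. For each $C$ and each $\mu\in\mathcal K$, compute the matrix $\Gamma_{C,\mu}(i,j)=\prod_{v\in C}\sum_s\mu^i_v(s)\mu^j_v(s)$, for $0\le i,j\le m$. Let $\mathsf E(C,\mu)$ be the linear system $\Gamma_{C,\mu}(\cdot,0)=\sum_{i\in I_C}\lambda_i\Gamma_{C,\mu}(\cdot,i)$.
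> 3. **If** some $\mathsf E(C,\mu)$ and $\mathsf E(C,\mu')$ have no common solution, where $\mu=\mu'$ is allowed, **FAIL**$(C,\mu,\mu')$.
> 4. Choose a solution $\lambda^{C,\mu}$ of each $\mathsf E(C,\mu)$.
> 5. **Return** the formula $\sum_{D\setminus Y}\prod_C\widehat Q[C]$, where $\widehat Q[C]$ is evaluated at each assignment as follows. Put $q=(Q^i[C])_{i\in I_C}$. Take the first $\mu$ for which $q$ lies in the column space of the $I_C\times I_C$ block of $\Gamma_{C,\mu}$. Set $\widehat Q[C]=\sum_i\lambda^{C,\mu}_iq_i$.

**Figure 1** The procedure spanID.

In Example 2, the list has three canonical laws, one for each choice of the deviant source. The column space for the first is $\{q:q_2=q_3\}$, and similarly for the others. Line 5 therefore finds two sources that agree and returns their common value.

**Theorem 5** (soundness and completeness). *spanID runs in polynomial time. It returns a correct formula if the effect is transportable under $\mathcal K$, and fails otherwise.*

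*Proof.* See Appendix 2. ∎

The running time is that of constructing the formula, with each $Q^i[C]$ described by the sequence of operations in Definition 5. It does not include evaluating the sums.

Some exponentially long lists remain easy, as in Corollary 2. Others do not.

**Theorem 6.** *Suppose the input specifies a selection diagram $\Delta$ and an integer $k$, with the meaning that at most $k$ vertices have mechanisms that actually vary. That is, $\mathcal D=\{(\Delta_i\cap K)_i:K\subseteq V,\ |K|\le k\}$. Deciding transportability is then coNP-complete.*

*Proof.* See Appendix 2. ∎

# 6 Other perspectives on population differences

The closest results are the completeness theorems of [1, 3, 4], which build on the identification theory of [5, 7, 8]. Kivva et al. [9] showed that positivity needs care when several experiments are combined; all our counterexamples are positive. Selection diagrams have also been applied to soft interventions [10] and counterfactuals [11], which we do not consider. Teh [12] gives a complete criterion when the causal graph is known only up to equivalence, with known differences and no latent confounding. Our setting is complementary: the graph is known, confounding is arbitrary, and the differences are uncertain.

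A second line of work bounds effects that cannot be transported. Jalaldoust et al. [13] and Park and Lee [14] derive bounds from given data and a given selection diagram. Felekis et al. [15] allow bounded perturbations of the mechanisms and certify intervals through approximate causal abstractions. We ask instead for the best guarantee that any method can give in the worst case, which requires matching lower bounds.

Linear combinations of populations are familiar from synthetic control. Shi et al. [16] justify them by writing the target's distribution of unobserved causes as a combination of the donors' distributions. Nazaret et al. [17] bound the bias when this fails. Related weighting and span arguments for transporting trial results appear in [18, 19]. The sufficiency of a linear relation is therefore a known idea. What Theorem 1 adds is the identification of the right components and populations in an arbitrary diagram, the treatment of uncertain laws, and the converse.

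Other ingredients also have precedents. Majority rules like Corollary 2 are standard in coding theory and for invalid instruments [20]. The duality between linear estimators and indistinguishable pairs comes from optimal recovery [21]. In the construction of Appendix 2, Step 2 adapts the parity models of Shpitser and Pearl [7], with one copy per experiment as in [8, 9]. Step 3 uses cancelling pairwise keys as in Chaum's protocol [22]. Its goal of revealing one function of distributed inputs and nothing else comes from private simultaneous messages [23].

# 7 Conclusions

The problem separates into a graphical part and a linear part. The diagram and the experiments determine the components $C$ and the populations $I_C$ informative about them. Knowledge of the differences then matters only through linear relations among the measures $\mu^i_C$. Exact relations give transport formulas, and approximate relations determine the error.

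The guarantees are worst-case statements over all finite domains, and our lower bounds use large domains. For prescribed domains or particular data, the upper bounds still hold but may be improvable. We have also assumed that the selection variables are independent and that each study records all of $V$. When studies record different variables, the do-calculus is incomplete even within one population [24], and we make no claim about that case.

# Appendix 1: c-factors

For $H\subseteq V$ and an assignment to $V$, the number $Q^i[H]$ is the probability in $\Pi^i$ that every $v\in H$ outputs its assigned value when given the assigned values of its parents. It depends only on the values of $H$ and its parents. We have $Q^i[V\setminus Z]=P^i_z(V\setminus Z)$. Also $Q^i[H]\ge Q^i[V]$, so all c-factors of a positive model are positive.

We use two results of Tian [5], valid in every structural causal model with diagram $G$.

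- **(F1)** If $H\subseteq F$ contains all its parents in $G[F]$, then $Q[H]=\sum_{F\setminus H}Q[F]$.
- **(F2)** $Q[F]$ is the product of $Q[H]$ over the c-components $H$ of $G[F]$. Let $v_1,v_2,\dots$ be a topological order of $F$, and let $F_j=\{v_1,\dots,v_j\}$. If $Q[F]>0$, then each c-component satisfies $Q[H]=\prod_{j:v_j\in H}Q[F_j]/Q[F_{j-1}]$.

These give (2). They also show that both operations of Definition 5 preserve computability of $Q^i[F]$. So for $i\in I_C$, the factor $Q^i[C]$ is a fixed function of the data.

Finally, let $Q[C\mid s]$ be the c-factor of $C$ when $S_C=(S_v)_{v\in C}$ is fixed at $s$. It depends on $M$ but not on the population, and

$$Q^i[C]=\sum_s\mu^i_C(s)\,Q[C\mid s]. \tag{5}$$

# Appendix 2: proofs

We write $\nu(f)$ for $\sum_s\nu(s)f(s)$. A *channel* $\varphi$ assigns a distribution $\varphi(\cdot\mid s)$ to each $s$. We write $\varphi\nu$ for its output distribution when $s\sim\nu$.

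All lower bounds come from the following lemma. It shows that each component can pass an arbitrary random function of its selection variables to $Y$, while hiding it completely from all populations that are not informative.

**Lemma 1** (Realization). *Fix nonempty finite sets $\Sigma\subset\mathbb N$ and $\Omega$, and a number $\gamma>0$. There are finite domains for $V$, and a map $h$ from the values of $Y$ to $\Omega^{\mathcal C}$, with the following property. For every family $\varphi=(\varphi_C)$ of channels from $\Sigma^C$ to $\Omega$, there is a structure $M_\varphi$ on these domains such that, for every law $\mu$ supported in $\Sigma$:*

*(a) the model $(M_\varphi,\mu)$ is positive;*

*(b) its data depend on $(\varphi,\mu)$ only through the distributions $\varphi_C\mu^i_C$, for $C\in\mathcal C$ and $i\in I_C$;*

*(c) for every $x$, the distribution of $h(Y)$ under $P^0_x$ is within $\gamma$ of $\bigotimes_C\varphi_C\mu^0_C$ in total variation.*

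*Proof.* Each vertex will be a tuple of coordinates, and an intervention on a vertex fixes all of them. Give each vertex one independent fair coin as a coordinate, so that no domain is trivial.

We then make a separate construction for each $C$, with its own coordinates and exogenous variables. The construction for $C$ reads no selection variables other than $S_C$. The constructions are therefore independent in every population and under every intervention. It suffices to treat one $C$, with $\gamma/|\mathcal C|$ in place of $\gamma$.

**Step 1: the message.** Choose $c_0\in C$. Give it a private exogenous table $\Theta=(\Theta(s))_{s\in\Sigma^C}$, with independent entries $\Theta(s)\sim\varphi_C(\cdot\mid s)$. The *message* is $\omega=\Theta(S_C)$. Its distribution in $\Pi^i$ is $\varphi_C\mu^i_C$. The distribution of $\Theta$ is the only part of the structure that will depend on $\varphi_C$.

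**Step 2: checksums.** Let $\mathcal F$ be the collection of sets $F(C,Z)\ne C$, as $Z$ ranges over the members of $\bigcup_i\mathcal Z_i$ that are disjoint from $C$. Fix an integer $n\ge2$. For each $F\in\mathcal F$, make the following construction with fresh variables.

Put $T=F\setminus C$. By Definition 5, every vertex of $F$ is an ancestor of $C$ in $G[F]$, and $G[F]$ is connected by bidirected arcs. So for each $t\in T$ we can choose:

- a child $\operatorname{ch}(t)\in F$;
- a bidirected neighbour $\operatorname{nb}(t)\in F$ that is strictly closer to $C$ in the bidirected part of $G[F]$.

Place an exogenous variable $U_t$, uniform on $\mathbb Z_n$, on the arc $t\leftrightarrow\operatorname{nb}(t)$. Give $t$ a coordinate $A_t\in\mathbb Z_n$, defined by

$$A_t=\sum_{t'\in T:\ \operatorname{ch}(t')=t}A_{t'}+N_t,\qquad N_t=U_t-\sum_{t'\in T:\ \operatorname{nb}(t')=t}U_{t'}. \tag{6}$$

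Define the checksum

$$L_F=\sum_{t\in T:\ \operatorname{ch}(t)\in C}A_t-\sum_{t\in T:\ \operatorname{nb}(t)\in C}U_t .$$

We need three properties.

*(i) Without intervention, $(A_t)_{t\in T}$ is uniform on $\mathbb Z_n^T$.* The map $U\mapsto N$ is unitriangular when $T$ is ordered by bidirected distance from $C$. The map $N\mapsto A$ is unitriangular in a topological order. So both are bijections.

*(ii) If no vertex of $T$ is intervened on, then $L_F=0$.* Sum (6) over $t\in T$. The terms $A_{t'}$ with $\operatorname{ch}(t')\in T$ cancel, as do the terms $U_{t'}$ with $\operatorname{nb}(t')\in T$. What remains is $L_F=0$.

*(iii) Under $do(x)$, $L_F$ is uniform.* Choose $t_0\in T$ with $\operatorname{nb}(t_0)\in C$. Since $C$ is a c-component of $G[D]$, we have $t_0\notin D$. Every parent of a vertex of $D$ lies in $D\cup X$. Hence, by induction in (6), each $A_t$ occurring in $L_F$ is a function of $x$ and of the $N_{t'}$ with $t'\in T\cap D$. The variable $U_{t_0}$ occurs in no $N_{t'}$ except $N_{t_0}$. So $L_F$ equals $-U_{t_0}$ plus a quantity independent of $U_{t_0}$.

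Let $g=1$ if $L_F\ne0$ for all $F\in\mathcal F$, and let $g=0$ otherwise. By (ii), $g=0$ in every available experiment that avoids $C$ and does not expose it, because $F(C,Z)\cap Z=\emptyset$. By (iii), under $do(x)$ we have $\Pr(g=0)\le|\mathcal F|/n$.

**Step 3: disclosure.** The *view* $O_c$ of $c\in C$ consists of:

- $S_c$, together with $\Theta$ if $c=c_0$;
- for each $F$, the $A_t$ with $\operatorname{ch}(t)=c$ and the $U_t$ with $\operatorname{nb}(t)=c$.

All of these are permitted arguments of $f_c$. We treat a value of $S_c$ outside $\Sigma$ as a fixed element of $\Sigma$. The joint view $O=(O_c)_{c\in C}$ ranges over a finite product set $\mathcal O$ that does not depend on $\varphi$. Both $g$ and $\omega$ are functions of $O$.

Let $\beta:\mathcal O\to\{-1,0,1\}$ be any function, and put $\eta=\frac12|\mathcal O|^{1-|C|}$. We construct one *round*, which gives each $c\in C$ a coordinate $B_c\in\{\pm1\}$ with

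$$\Pr(B=b\mid S,\Theta,U)=2^{-|C|}\Big(1+\eta\,\beta(O)\prod_{c\in C}b_c\Big). \tag{7}$$

Fix a spanning tree of the bidirected arcs of $G[C]$. On each tree arc $e$, place a uniform *guess* in $\mathcal O$ and a uniform sign $K_e$, all independent. Call $c$ *content* if the guesses on its tree arcs are all equal and their $c$th entry is $O_c$. If $|C|=1$, then $c_0$ is always content and its guess is its own view.

Using private noise, vertex $c$ draws a sign $R_c$ whose mean is:

- $0$, if $c$ is not content;
- $1$, if $c$ is content and $c\ne c_0$;
- $\beta(o)/2$, if $c=c_0$ is content with guess $o$.

It outputs $B_c=R_c\prod_{e\ni c}K_e$.

Condition on $(S,\Theta,U)$. If $\emptyset\ne H\subsetneq C$, some tree arc has exactly one end in $H$, so $\prod_{c\in H}B_c$ has mean zero. In the full product the keys cancel, leaving $\prod_cR_c$. Given the guesses, this has mean zero unless all vertices are content. Since the tree is connected, all are content exactly when every guess equals $O$. That has probability $|\mathcal O|^{1-|C|}$. The full product therefore has mean $\eta\beta(O)$. These moments determine the distribution and prove (7).

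Now identify $\Omega$ with a subset of $\{\pm1\}^\ell$. For each $j\le\ell$, run $J$ independent rounds with $\beta=g\,\omega_j$. By (7), the conditional distribution of all the bits depends only on $g\omega$. It is uniform when $g=0$.

**Step 4: relay.** For each $c\in C\setminus Y$, choose a directed path in $G[D]$ from $c$ to $Y$. Give each later vertex on the path a new coordinate for the string of bits of $c$. With probability $1-\tau$ it copies its predecessor's string, and otherwise it takes a uniform string. Here $\tau>0$. No coordinate of Steps 2 and 3 reads a relay coordinate or a bit $B_c$.

**Verification of (a).** The coordinates $A_t$ are jointly uniform by (i). Given them, every value of the bits has positive probability, by (7) and $\eta\le\frac12$. Each relay coordinate has full support given its predecessor.

**Verification of (b).** Consider $do(z)$ in $\Pi^i$, with $Z\in\mathcal Z_i$. The relay coordinates arise from the bits and $z$ through a fixed channel, so they can be ignored. The joint distribution of the $A_t$ and $g$ does not involve $(\varphi,\mu)$, and $\omega$ is independent of them. There are three cases.

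- *$Z$ meets $C$.* The intervention on $C$ changes no view. In each round, the bits of $C\setminus Z$ follow a proper marginal of (7). They are thus uniform and independent of the $A_t$.
- *$Z$ avoids $C$ and does not expose it.* Then $g=0$, and the bits are again uniform and independent of the $A_t$.
- *$Z$ exposes $C$.* Then $i\in I_C$. By (7), the observed distribution depends on $(\varphi,\mu)$ only through the distribution $\varphi_C\mu^i_C$ of $\omega$.

**Verification of (c).** The set $Y$ holds the string of each $c\in C$, or a relayed copy of it. The decoder multiplies the bits of each round, and estimates $\omega_j$ by majority over its $J$ rounds. It breaks ties in a fixed way, and replaces a result outside $\Omega$ by a fixed element.

Under $do(x)$, no vertex of $D$ is intervened on. Given $(S,\Theta,U)$ with $g=1$, the $J$ products of the original bits are independent signs with mean $\eta\omega_j$. By Hoeffding's inequality, the decoder fails to return $\omega$ with probability at most

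$$\frac{|\mathcal F|}{n}+\ell\,e^{-J\eta^2/2}+|C|\,|V|\,\tau .$$

Choose $n$ large, which fixes $\eta$. Then choose $J$ large and $\tau$ small. None of these choices depends on $\varphi$ or $\mu$. ∎

**Lemma 2** (Duality). *Let $\mu,\mu'$ be supported in a finite set $\Sigma$. There are functions $\phi,\phi':\Sigma^C\to[0,1]$ such that $\mu^i_C(\phi)=\mu'^{\,i}_C(\phi')$ for all $i\in I_C$, and $\mu^0_C(\phi)-\mu'^{\,0}_C(\phi')=\delta_C(\mu,\mu')$.*

*Proof.* The number $2\delta_C$ is the $\ell_1$ distance from the concatenated vector $(\mu^0_C,\mu'^{\,0}_C)$ to the span of the vectors $(\mu^i_C,\mu'^{\,i}_C)$, $i\in I_C$. By $\ell_1$–$\ell_\infty$ duality, some vector $(\psi,-\psi')$ with entries in $[-1,1]$ is orthogonal to this span and has inner product $2\delta_C$ with $(\mu^0_C,\mu'^{\,0}_C)$. Take $\phi=(1+\psi)/2$ and $\phi'=(1+\psi')/2$. ∎

**Proof of Theorem 1.** *Lower bound.* Fix $C$ and $\mu,\mu'\in\mathcal K$. Apply Lemma 1 with $\Omega=\{\pm1\}$ and a set $\Sigma$ containing all their supports. Build two models, with laws $\mu$ and $\mu'$. Their channels for $C$ output $+1$ with probabilities $\phi(s)$ and $\phi'(s)$ from Lemma 2. All their other channels output $+1$ always.

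By (a) and (b), the models are positive and have the same data. By (c), their probabilities that the $C$th entry of $h(Y)$ is $+1$ differ by at least $\delta_C(\mu,\mu')-2\gamma$. Let $\gamma\to0$.

*Upper bound.* Let $(M,\mu)$ and $(M',\mu')$ be positive models with the same data, and denote their c-factors by $Q$ and $Q'$. By Appendix 1, $Q^i[C]=Q'^{\,i}[C]$ for $i\in I_C$.

Fix $x$ and a set $E$ of values of $Y$. Sum (2) over $y\in E$, and replace the factors $Q^0[C]$ by $Q'^{\,0}[C]$ one at a time. It suffices to show that the replacement at $C$ changes the sum by at most $\delta_C(\mu,\mu')$.

With the other factors held fixed, the sum is a linear functional $\Phi$ of the factor at $C$. Put

$$\phi(s)=\Phi(Q[C\mid s]),\qquad \phi'(s)=\Phi(Q'[C\mid s]).$$

Both functions take values in $[0,1]$. Indeed, each value is the probability of $E$ in an acyclic model on $D$, with $X$ fixed at $x$. In that model, each component takes its mechanisms and an independent copy of its exogenous variables from $M$ or from $M'$.

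By (5), $\mu^i_C(\phi)=\Phi(Q^i[C])$ and $\mu'^{\,i}_C(\phi')=\Phi(Q'^{\,i}[C])$ for all $i$. These agree for $i\in I_C$. So for any $\lambda$, the change at $C$ equals

$$\mu^0_C(\phi)-\mu'^{\,0}_C(\phi')=\Big(\mu^0_C-\sum_i\lambda_i\mu^i_C\Big)\big(\phi-\tfrac12\big)-\Big(\mu'^{\,0}_C-\sum_i\lambda_i\mu'^{\,i}_C\Big)\big(\phi'-\tfrac12\big).$$

The constants cancel because both signed measures have total mass $1-\sum_i\lambda_i$. Now use $|\phi-\frac12|\le\frac12$ and $|\phi'-\frac12|\le\frac12$, and minimize over $\lambda$.

The two bounds show that the ambiguity vanishes exactly when all gaps vanish, which is (3). ∎

**Proof of Theorem 2.** *Sufficiency.* Apply (2) to $Y\cup W$ and fix $x,w$. The factor $Q^0[C]$ then depends only on the neighbours of $C$ in the bipartite graph. The sum thus splits as a product of two sums, one containing the relevant factors and one containing the others. The second is positive and does not involve $y$, so it cancels in $P^0_x(y\mid w)$.

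Consider two models with the same data. For relevant $C$, choose $\lambda\in\Lambda_C(\mu)\cap\Lambda_C(\mu')$. By (5),

$$Q^0[C]=\sum_i\lambda_iQ^i[C]=\sum_i\lambda_iQ'^{\,i}[C]=Q'^{\,0}[C].$$

*Necessity.* Suppose that $C$ is relevant and $\delta_C(\mu,\mu')>0$. Take a simple path $v_1,C_1,v_2,\dots,v_k,C_k=C$ in the bipartite graph, with $v_1\in Y$. Give each $v_j$ an additional coordinate $\xi_j$, a private fair sign. No $v_j$ belongs to $W$.

Carry out the construction of Lemma 1 for $C_1,\dots,C_k$, with $Y\cup W$ in place of $Y$, but use the messages

$$\xi_1\xi_2,\quad\dots,\quad\xi_{k-1}\xi_k,\quad \xi_k\,\omega .$$

Here $\omega=\Theta(S_C)\in\{\pm1\}$ is generated by the channels of Lemma 2, as in the previous proof. Each sign needed by $C_j$ is a coordinate of a vertex of $C_j$ or of one of its parents. It can therefore be added to a view. Steps 3 and 4 need only that the message be a function of the joint view. We obtain two positive models, with laws $\mu$ and $\mu'$.

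The models differ only through $\omega$, which enters only the bits of $C$ and their copies. The three cases in the verification of (b) still apply, after conditioning on the signs. So the data agree.

Now consider $do(x)$ in the target. No sign is intervened on, and no sign is a coordinate of $W$. Given the signs and $\omega$, the distribution of $W$ thus depends only on the $k$ messages, in the same way in both models. For either value of $\omega$, the messages are a bijective function of the signs, so they are uniform on $\{\pm1\}^k$. Hence $P^0_x(W)$ is the same in the two models.

On the other hand, the product of $\xi_1$ and all the messages is $\omega$. So one fixed function of $(Y,W)$ equals $\omega$ except with probability at most $\gamma$. For $2\gamma<\delta_C(\mu,\mu')$, the models disagree on $P^0_x(Y,W)$. They must then disagree on $P^0_x(y\mid w)$ for some $y,w$. ∎

**Proof of Theorem 3.** Put $\alpha_C=\max_{i\in I_C}\prod_{v\in C}(1-\varepsilon^i_v)$.

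*Upper bound.* If some $I_C$ is empty, the claimed value is $1$ and there is nothing to prove. Otherwise, the stated estimator is computable from the data. By (2) and (5), it is the effect produced by the true structure when each $S_C$ is drawn from $\mu^{i(C)}_C$.

For each $v\in C$, couple $\mu^{i(C)}_v$ with $\mu^0_v$ so that the draws agree with probability at least $1-\varepsilon^{i(C)}_v$. Do this independently over $v\in D$, and use the same exogenous variables on both sides. With probability at least $\prod_C\alpha_C$, all the draws agree, and then so do the values of $Y$.

*Lower bound.* Fix a positive integer $d$. Put $\Omega=\{1,\dots,d\}$, $k_C=\max(1,\lceil d\alpha_C\rceil)$ and $\rho_C=k_C/d$. Then $\alpha_C\le\rho_C\le1$, and $\rho_C\to\alpha_C$ as $d\to\infty$.

Define a law $\mu$ with binary selection variables. For $i\in I_C\setminus\{0\}$ and $v\in C$, let $\mu^i_v(1)=\theta_{i,C}\,\varepsilon^i_v$. By continuity, $\theta_{i,C}\in[0,1]$ can be chosen so that

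$$\prod_{v\in C}(1-\theta_{i,C}\,\varepsilon^i_v)=\rho_C .$$

In all other cases, including the target, let $S_v=0$. Then $\mu\in\mathcal K$. Moreover, $S_C=0$ has probability $\rho_C$ in every population $i\in I_C$. This also holds if $0\in I_C$, since then $\rho_C=1$.

For each family $(E_C)$ of subsets of $\Omega$ with $|E_C|=k_C$, define channels as follows. If $s=0$, let $\varphi_C(\cdot\mid s)$ be uniform on $E_C$. Otherwise let it be uniform on $\Omega\setminus E_C$, or on $\Omega$ if that complement is empty. Then $\varphi_C\mu^i_C$ is uniform on $\Omega$ for all $i\in I_C$, while $\varphi_C\mu^0_C$ is uniform on $E_C$.

By Lemma 1, all these families give positive models with the same data. Fix an estimator and a value $x$, and let $\hat p$ be the image under $h$ of its output. The average of $\hat p(\prod_CE_C)$ over all families is $\prod_C\rho_C$. So some family has $\hat p(\prod_CE_C)\le\prod_C\rho_C$. In its model, the event $h(Y)\in\prod_CE_C$ has probability at least $1-\gamma$. The error is therefore at least $1-\gamma-\prod_C\rho_C$. Let $\gamma\to0$ and $d\to\infty$. ∎

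**Proof of Theorem 4.** By (1) and Theorem 1, it suffices to bound the gaps.

*Upper bound.* If $r_C=\infty$, then $a^i_C=a^0_C$ for some $i\in I_C$, since otherwise the indicator of $a^0_C$ satisfies (4). Thus $\delta_C=0$ on $\mathcal K(a)$. If $r_C=0$, we use $\delta_C\le1$, which follows by taking $\lambda=0$.

Suppose $1\le r_C<\infty$. Every function of degree less than $r_C$ that vanishes at all $a^i_C$, $i\in I_C$, also vanishes at $a^0_C$. By linear algebra, there is a vector $\lambda$ such that $p(a^0_C)=\sum_i\lambda_ip(a^i_C)$ for all $p$ of degree less than $r_C$.

For $\mu\in\mathcal K(a,\varepsilon)$, put $\nu^i_v=\mu^i_v-\mu^0_v$ and $\nu^i_H=\bigotimes_{v\in H}\nu^i_v$. Expanding the products gives

$$\mu^0_C-\sum_i\lambda_i\mu^i_C=\sum_{H\subseteq C}\mu^0_{C\setminus H}\otimes\Big(\nu^0_H-\sum_i\lambda_i\nu^i_H\Big).$$

Each entry of $\nu^i_H$ depends on $i$ only through the labels $a^i_H$. So the terms with $|H|<r_C$ vanish. In each other term $\nu^0_H=0$, and the term has norm at most $\|\lambda\|_1(2\varepsilon)^{|H|}$. Since $\lambda$ does not depend on $\mu$, we get $\delta_C\le3^{|C|}\|\lambda\|_1\varepsilon^{r_C}$ on $\mathcal K(a,\varepsilon)$.

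*Lower bound.* Take $C$ with $r_C=r<\infty$, and a function $p=\sum_{H\subseteq C,\,|H|=r}p_H$ satisfying (4), where $p_H$ depends only on the coordinates in $H$. Let $\bot$ be a number that is not a label. In $\Pi^i$, let $S_v$ equal $a^i_v$ with probability $\varepsilon$, and $\bot$ otherwise. This law $\mu$ belongs to $\mathcal K(a,\varepsilon)$. Define

$$\psi(s)=\sum_{|H|=r}p_H(s_H)\,\mathbf 1[s_v\ne\bot\text{ for all }v\in H].$$

Then $\mu^i_C(\psi)=\varepsilon^rp(a^i_C)$. On the finitely many possible values of $S_C$, $|\psi|$ is bounded by a constant $\kappa$ independent of $\varepsilon$. For every $\lambda$, (4) gives $(\mu^0_C-\sum_i\lambda_i\mu^i_C)(\psi)=\varepsilon^r$. Hence $\delta_C(\mu,\mu)\ge\varepsilon^r/\kappa$. ∎

**Proof of Theorem 5.** The matrix $\Gamma_{C,\mu}$ is the Gram matrix of the vectors $\mu^i_C$. Its columns therefore satisfy exactly the same linear relations as those vectors. So the solution set of $\mathsf E(C,\mu)$ is $\Lambda_C(\mu)$. By Theorem 1, line 3 fails exactly when the effect is not transportable. Each set $F(C,Z)$ requires $O(|V|)$ graph searches, and the remaining work is linear algebra of polynomial size.

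Suppose the procedure does not fail. Fix $C$ and an assignment. The column space in line 5 is the set of vectors $(\mu^i_C(f))_{i\in I_C}$, with $f$ ranging over real functions. By (5), the true law $\mu^*$ passes the test. So some $\mu$ is selected, and $q_i=\mu^i_C(f)$ for some $f$ and all $i\in I_C$. Choose $\lambda\in\Lambda_C(\mu)\cap\Lambda_C(\mu^*)$. Then

$$\widehat Q[C]=\sum_i\lambda^{C,\mu}_iq_i=\mu^0_C(f)=\sum_i\lambda_iq_i=Q^0[C].$$

Correctness follows from (2). ∎

**Proof of Theorem 6.** By Corollary 1, the effect is non-transportable exactly when there are a component $C$ and sets $K,K'$ of size at most $k$ such that $K\cup K'$ meets $C\cap\Delta_i$ for every $i\in I_C$. This can be verified in polynomial time, so the problem is in coNP.

For hardness we use Hitting Set, which is NP-complete [25]. It asks whether given subsets $\Delta_1,\dots,\Delta_m$ of a set $Y=\{y_1,\dots,y_n\}$ can all be met by a set of at most $b$ elements. We may assume $b=2k$. If $b$ is odd, add a new element and its singleton set, and increase $b$ by one.

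Take the diagram with $X\to y_1$ and $X\leftrightarrow y_1\leftrightarrow\cdots\leftrightarrow y_n$. Let the target be passively observed, and let every source randomize $X$. Then $\mathcal C=\{Y\}$ and $I_Y=\{1,\dots,m\}$. The effect is non-transportable exactly when a hitting set of size at most $2k$ exists. ∎

# References

1. Bareinboim E, Pearl J. A general algorithm for deciding transportability of experimental results. J Causal Inference 2013;1:107–34.
2. Pearl J, Bareinboim E. Transportability of causal and statistical relations: a formal approach. AAAI, 2011.
3. Bareinboim E, Pearl J. Transportability from multiple environments with limited experiments: completeness results. NIPS, 2014.
4. Lee S, Correa JD, Bareinboim E. General transportability – synthesizing observations and experiments from heterogeneous domains. AAAI, 2020.
5. Tian J. Studies in causal reasoning and learning. PhD thesis, UCLA, 2002.
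6. Shpitser I. When does the ID algorithm fail? arXiv:2307.03750, 2023.
7. Shpitser I, Pearl J. Identification of joint interventional distributions in recursive semi-Markovian causal models. AAAI, 2006.
8. Lee S, Correa JD, Bareinboim E. General identifiability with arbitrary surrogate experiments. UAI, 2019.
9. Kivva Y, Mokhtarian E, Etesami J, Kiyavash N. Revisiting the general identifiability problem. UAI, 2022.
10. Correa JD, Bareinboim E. General transportability of soft interventions: completeness results. NeurIPS, 2020.
11. Correa JD, Lee S, Bareinboim E. Counterfactual transportability: a formal approach. ICML, 2022.
12. Teh KZ. Transporting causal effects across domains under Markov equivalence. arXiv:2612.07880, 2026.
13. Jalaldoust K, Bellot A, Bareinboim E. Partial transportability for domain generalization. NeurIPS, 2024.
14. Park MW, Lee S. Generalizing causal decision-making: Markov equivalence, transportability and counterfactuals. arXiv:2611.14066, 2026.
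15. Felekis Y, Giampouras P, Zennaro FM, Damoulas T. Generalised transportability via causal abstractions. arXiv:2608.15645, 2026.
16. Shi C, Sridhar D, Misra V, Blei DM. On the assumptions of synthetic control methods. arXiv:2112.05671, 2021.
17. Nazaret A, Shi C, Blei DM. On the misspecification of linear assumptions in synthetic control. arXiv:2302.12777, 2023.
18. Transporting treatment effects with unobserved effect modifiers using aggregate trial data. arXiv:2612.45144.
19. Boyarsky A, Egami N, Namkoong H. A sensitivity framework for assessing external validity. arXiv:2611.16242, 2026.
20. Kang H, Zhang A, Cai TT, Small DS. Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. J Am Stat Assoc 2016;111:132–44.
21. Donoho DL. Statistical estimation and optimal recovery. Ann Stat 1994;22:238–70.
22. Chaum D. The dining cryptographers problem. J Cryptology 1988;1:65–75.
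23. Feige U, Kilian J, Naor M. A minimal model for secure computation. STOC, 1994.
24. Kivva Y, Novik A, Kiyavash N. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.
25. Garey MR, Johnson DS. Computers and intractability. Freeman, 1979.
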